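# Parity, Sensitivity, and Shrinkage of Deep Nets of Bounded Path Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for deep ReLU networks are proportional to the total path variation $V$ and charge little for depth. Can depth lower the variation needed for the parity of $k$ inputs? For the number of wires in a threshold circuit, depth lowers the exponent from $3/2$ to nearly $1$. We show that for path variation the exponent stays at $3/2$, with any number of units and any depth $o(\log k/\log\log k)$, even if only constant correlation with the parity is required. The proof is by a shrinkage theorem for real-valued networks under random restrictions. Implications are given for the sensitivity of network classifiers, for an explicit function of $d$ bits that needs variation $d^{2-o(1)}$, for majority formulas, and for the risk of penalized least squares.

## 1 Introduction

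Suppose the inputs $X_i$ are uniform on $\{-1,1\}^d$ and the responses are $Y_i=\chi_S(X_i)+\varepsilon_i$, for $i=1,\dots,n$. Here $\chi_S(x)=\prod_{j\in S}x_j$ is the parity, or pure interaction, of $k$ of the inputs. We fit a ReLU network with $L$ layers. Its total path variation $V$, the $\ell_1$ path norm of [15], adds up the absolute products of the weights over all paths. Barron and Klusowski [5] bound the risk of such fits by a multiple of $V\sqrt{(L+\log d)/n}$.

Depth is almost free in this bound, so one would use extra layers whenever they represent the target with smaller $V$. One hidden layer represents parity with variation of order $k^{3/2}$. Every network needs $V\ge k$, since each input in $S$ can change the output. We ask where deep networks fall between these two values.

Threshold circuits suggest that depth should help. At depth two, parity needs order $k^{3/2}$ wires [11]. At depth $D$, the number of wires needed is $k^{1+e^{-\Theta(D)}}$ [11, 16]. Accordingly, the restriction arguments for circuits in [6, 11] give exponents that tend to $1$. The same is true of shrinkage bounds for formulas with threshold gates, as the fan-in grows [7]. For norms of ReLU networks, [2] determines the cost of parity with one hidden layer and Euclidean inner weights, and [14] shows that depth saturates for functions of one variable. These results do not cover deep networks in many variables, whose units are real-valued, unlimited in number, and may cancel one another.

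Here we show that every network with $L$ layers and variation $V$ satisfies
$$|E[f\chi_S]|\le V\,k^{-3/2}(\log 2k)^{CL},$$
with $C$ an absolute constant. So the least variation of parity is $k^{3/2+o(1)}$ for $2\le L=o(\log k/\log\log k)$. We do not settle the question at greater depths.

The method also bounds the variation of any Boolean function from below by the $3/2$ moment of its sensitivity, in the spirit of Khrapchenko [13]. It shows that Andreev's function [1] needs variation $d^{2-o(1)}$. For constant-depth formulas of majority gates with unbounded fan-in, it gives lower bounds of $d^{3/2-o(1)}$ leaves for parity and $d^{5/2-o(1)}$ for Andreev's function. These exponents are known for wires of circuits of depth two [11, 12]. To our knowledge they are new for formulas of arbitrary constant depth.

Shrinkage under random restrictions goes back to Subbotovskaya [18]; see also [10]. Our measure of a restricted network is its distance from a decision tree with affine leaves, plus a price for each query. This has the form of an index of resolvability [3]. It passes through convex combinations by sampling the weights, as in [4], using multilevel Monte Carlo [9, 19]. It passes through a ReLU by an anti-concentration inequality. In that step we use characteristic functions in the manner of Esseen [8], and we reveal large coefficients first, as in [17].

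Section 2 describes the networks and gives the upper bound. Section 3 defines the measure and treats convex combinations. Section 4 proves anti-concentration, and Section 5 uses it to prove shrinkage. Section 6 gives the lower bounds and their consequence for statistical risk.

## 2 Deep Nets

Throughout, $x$ is uniform on $\{-1,1\}^d$ with $d\ge2$, and $\phi(z)=z_+$. Let $D_if(x)$ be half the difference between the values of $f$ at $x_i=1$ and at $x_i=-1$. The letter $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le(\log 2d)^Cb$. Since $\log 2d\ge\log4>1$, this also absorbs constant factors.

Let $\mathcal F_{L,V}$ be the ReLU networks with $L$ layers of weights, a linear output, and variation at most $V$. Offsets are weights on a constant unit. By Theorem 1 of [5], such a network is $V$ times one in which the absolute weights into each unit sum to at most $1$.

Our lower bounds hold for a larger class in which offsets are free. Let $\mathcal G_1$ consist of the functions $b+\sum_iw_ix_i$ with $\sum_i|w_i|\le1$. Let $\mathcal G_{l+1}$ consist of the finite sums
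$$b+\sum_u p_u\varsigma_u\phi(s_u),\qquad s_u\in\mathcal G_l, \tag{1}$$
where $b$ is real, $p$ is a probability vector, and $\varsigma_u=\pm1$. Then $\mathcal F_{L,V}\subset V\mathcal G_L$.

These classes are convex and symmetric, and they are closed under fixing or negating inputs. They increase with $l$, because $s=\phi(s+b)-b$ for large $b$. Clipping a function in $V\mathcal G_L$ to an interval gives a function in $2V\mathcal G_{L+1}$, so clipped outputs are covered too.

Call $f$ *admissible* if
$$\sum_i\max_x|D_if(x)|\le1 .$$
This property is preserved by $\phi$ and by (1), so every function in $\mathcal G_l$ has it. The range of an admissible function lies in an interval of length $2$.

For the upper bound we average over sign patterns, much as in [2]. Let $|S|=k\ge2$, let $e\in\{0,1\}$ have the parity of $k$, and put
$$h(z)=\tfrac12\big[\phi(z-e+2)-2\phi(z-e)+\phi(z-e-2)\big].$$
For a sign vector $y$, the network $h(\sum_{i\in S}y_ix_i)$ has variation at most $2(k+3)$. It is the indicator that the sum equals $e$. Averaging over uniform $y$ gives
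$$E_y\Big[\chi_S(y)\,h\Big(\sum_{i\in S}y_ix_i\Big)\Big]=\pm\,2^{-k}\binom{k}{\lfloor k/2\rfloor}\chi_S(x).$$
The binomial probability is at least $1/(2\sqrt k)$. Nonnegative units pass unchanged through further layers, so we have the following.

**Theorem 1.** *A parity of $k\ge2$ inputs belongs to $\mathcal F_{L,10k^{3/2}}$ for every $L\ge2$.*

**Remark 1.** Parity is a Lipschitz $1$ triangular wave applied to $\sum_{i\in S}x_i$. With that activation its variation would be of order $k$. Hence arguments that treat all Lipschitz activations alike, such as contraction, cannot show that Theorem 1 is sharp.

## 3 A Complexity for Restricted Networks

A subcube $Q$ fixes some coordinates and leaves the others free. Write $E_Q$ and $\|\cdot\|_Q$ for the uniform mean and $L_2$ norm on $Q$. Let $\nu_Q(f)$ be the $L_2$ distance from $f$ to the affine functions on $Q$. The affine projection of $f$ has coefficients $w_i=E_QD_if$. For admissible $f$ we therefore have $\sum_i|w_i|\le1$, and also $\nu_Q(f)\le1$.

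We will reveal coordinates of $x$ in succession, each choice depending on the values already seen and on independent randomness. Then $x$ is conditionally uniform on the remaining subcube $Q$. Refining such a partition into subcubes cannot increase $E\nu_Q(f)$, because affine functions restrict to affine functions.

Let the random set $A$ contain each coordinate independently with probability $q$, independently of $x$. A *scheme* sees $A$ and the coordinates outside $A$ at no charge. It then queries coordinates in $A$ adaptively and outputs an affine function of those that remain. Write $g$ for the value of the output at $x$, and $T(g)$ for the number of queries. Define
$$\Gamma_{q,t}(f)=\min_g E\Big[t\,T(g)+\frac{(f-g)^2}{t}\Big],\qquad K(f)=\sup_{0<q\le1,\ t>0}q^{-3/2}\,\Gamma_{q,t}(f).$$
Randomization does not lower the minimum. So optimal schemes can be taken to be deterministic and to output the affine projection. Note that $K(Vf)=VK(f)$ for $V>0$, and that $K$ vanishes on affine functions.

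Two ranges of $t$ are simple for admissible $f$. If $t\ge1$, it is optimal to make no queries, since $\nu_Q(f)^2/t\le t$. For small $t$, we have
$$P(|A|\ge2)\le E\big[|A|\,1\{|A|\ge2\}\big]\le\min\{qd,(qd)^2\}\le(qd)^{3/2}. \tag{2}$$
A function of one bit is affine. Querying all of $A$ when $|A|\ge2$ therefore gives $\Gamma_{q,t}(f)\le q^{3/2}$ for $t\le d^{-3/2}$.

**Lemma 1 (Convex combinations).** *Let $f=b+\sum_up_uf_u$, where $p$ is a probability vector. Suppose each $f_u$ is admissible with $K(f_u)\le\kappa$, where $\kappa\ge1$. Then $K(f)\lesssim\kappa$.*

*Proof.* Fix $q$ and $t>d^{-3/2}$, and put $\gamma=\kappa q^{3/2}$. Let $t_j=2^jt$, and let $m\ge0$ be least with $t_m\ge1$. Let $g_{u,j}$ be optimal for $f_u$ at price $t_j$, so that
$$E(f_u-g_{u,j})^2\le\gamma t_j,\qquad ET(g_{u,j})\le\gamma/t_j .$$
The schemes $g_{u,m}$ make no queries. Draw indices $u(j,r)$ independently from $p$ and set
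$$g=b+\sum_up_ug_{u,m}+\sum_{j<m}2^{-j}\sum_{r=1}^{2^j}\big(g_{u(j,r),j}-g_{u(j,r),j+1}\big).$$
After all the sampled schemes are run, $g$ is affine in the unqueried coordinates. So $g$ is a scheme, and $ET(g)\le2m\gamma/t$.

Given $(x,A)$, the mean of $g$ is $b+\sum_up_ug_{u,0}$. By convexity, the mean square distance from this function to $f$ is at most $\gamma t$. The expected conditional variance of $g$ is at most
$$\sum_{j<m}2^{-j}\cdot2\gamma(t_j+t_{j+1})=6m\gamma t.$$
Hence $\Gamma_{q,t}(f)\le(1+8m)\gamma$, and $m=O(\log d)$. ∎

We also need schemes with a fixed budget of queries.

**Lemma 2.** *Let $s$ be admissible with $K(s)\le\kappa$, where $\kappa\ge1$. Let $q\ge d^{-2}$, and let $0<r\le d$ be real. There is a deterministic scheme making at most $r$ queries whose final subcube $Q$ satisfies*
$$E\nu_Q(s)\lesssim\kappa q^{3/2}/\sqrt r .$$

*Proof.* Put $\gamma=\kappa q^{3/2}$, $m=\lceil4\log_2d\rceil$, and $t_j=2^{j-m}$ for $0\le j\le m$. Let $g_j$ be optimal at price $t_j$. Run each $g_j$ with $j<m$, cutting it off if it asks for more than $r/m$ queries. The scheme $g_m$ needs none.

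Let $B_j$ be the event that $j$ is the least index whose scheme finishes. On $B_j$ the function $g_j$ is affine on $Q$. By Cauchy–Schwarz,
$$E[1_{B_j}\nu_Q(s)]\le\sqrt{P(B_j)\,\gamma t_j}.$$
For $j\ge1$, Markov's inequality applied to $T(g_{j-1})$ gives $P(B_j)\le\gamma m/(t_{j-1}r)$. The right side is then at most $\gamma\sqrt{2m/r}$. For $j=0$ it is at most $\gamma/\sqrt r$, because $t_0\le d^{-4}\le\gamma/r$. Sum over $j$. ∎

## 4 Anti-concentration

A ReLU creates interactions at points where its argument is near zero and is sensitive to many coordinates. We show that small $K$ makes such points rare.

For an affine function $a=c+\sum_iw_ix_i$ of the free coordinates of a subcube $Q$, put
$$\Phi(a)=E_Q\sum_i\big(2|w_i|-|a(x)|\big)_+ .$$
Although it has up to $d$ terms, this quantity is stable in $L_2$.

**Lemma 3.** *If $a$ and $a'$ are affine on $Q$, with $\|w\|_2\le1$ and $\|w'\|_2\le1$, then*
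$$|\Phi(a)-\Phi(a')|\lesssim\|a-a'\|_Q+d^{-4}.$$

*Proof.* Fourier inversion gives
$$(2|w|-|z|)_+=\frac2\pi\int_{\mathbb R}\sin^2(\theta w)\cos(\theta z)\,\frac{d\theta}{\theta^2}.$$
Therefore $\Phi(a)=\frac2\pi\int F(\theta c,\theta w)\theta^{-2}d\theta$, where
$$F(c,w)=U\cos c\,\prod_j\cos w_j,\qquad U=\sum_i\sin^2w_i .$$
Since $|\cos y|\le e^{-(\sin^2y)/2}$, we have $|F|\le\min\{1,\|w\|_2^2\}$ and $|\partial F/\partial c|\le1$. Also
$$|\partial F/\partial w_i|\le|\sin w_i|\,(2+U)\,e^{-(U-1)/2}.$$
So the Euclidean norm of $\nabla F$ is bounded by an absolute constant.

The integrands for $a$ and $a'$ thus differ by at most $C\min\{1,\ \|a-a'\|_Q/|\theta|,\ \theta^{-2}\}$. Split the integral at $|\theta|=d^{-4}$ and $|\theta|=d^4$. ∎

For a function $s$ and a width $\omega>0$, define the vector $\delta=\delta(x)$ by
$$\delta_i=\min\{|D_is(x)|,\omega\}\;1\{|s(x)|\le\omega\}. \tag{3}$$

**Lemma 4 (Anti-concentration).** *Let $s$ be admissible with $K(s)\le\kappa$, where $\kappa\ge1$. For every $\omega>0$,*
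$$E\|\delta\|_{4/3}^2\lesssim\kappa\,\omega .$$

*Proof.* Fix an integer $1\le N\le d$. Let $q_l=2^{-l}$, and let $m$ be least with $q_m\le d^{-2}$. Form random sets $\{1,\dots,d\}=A_0\supset A_1\supset\dots\supset A_m$ by keeping each element with probability $1/2$ at each step.

First reveal the $N$ coordinates with the largest $\max_x|D_is|$. At stage $l=0,\dots,m$, reveal the coordinates outside $A_l$. If $l<m$, also run the scheme of Lemma 2 for $A_l$ with budget $r=Nq_l/m$. Let $Q_l$ be the subcube left after stage $l$, and let $a_l$ be the affine projection of $s$ on it. Since $Q_l$ refines the subcube of that scheme,
$$E\nu_{Q_l}(s)\lesssim\kappa q_l/\sqrt N,\qquad l<m. \tag{4}$$

Fix a real $b$ and put $\Phi_l=\Phi(a_l-b)$. The coefficients of $a_0$ are at most $1/N$ in magnitude and have absolute sum at most $1$. Comparing $a_0-b$ with a constant in Lemma 3 gives $\Phi_0\lesssim N^{-1/2}$.

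Let $a_l'$ be the restriction of $a_l$ to $Q_{l+1}$. A free coordinate of $Q_l$ can remain free only if it belongs to $A_{l+1}$. Given $x$ and $A_0,\dots,A_l$, this has probability $1/2$. The terms of $\Phi$ are nonnegative, so
$$E\Phi(a_l'-b)\le\tfrac12E\Phi_l .$$
Moreover $\|a_{l+1}-a_l'\|_{Q_{l+1}}\le\|s-a_l\|_{Q_{l+1}}$, whose expectation is at most $E\nu_{Q_l}(s)$. By Lemma 3 and (4),
$$\frac{E\Phi_{l+1}}{q_{l+1}}-\frac{E\Phi_l}{q_l}\lesssim\frac{\kappa}{\sqrt N}.$$
Summing over $l$ gives $E\Phi_m/q_m\lesssim\kappa/\sqrt N$.

Now let $G_i$ be the event that $A_m=\{i\}$ and that $i$ is never revealed. On $G_i$ the subcube $Q_m$ is an edge, on which $a_m=s$. With $\eta_i(x)=P(G_i\mid x,\ i\in A_m)$, we obtain
$$E\sum_i\eta_i(x)\big(2|D_is|-|s-b|\big)_+\le E\Phi_m/q_m\lesssim\kappa/\sqrt N. \tag{5}$$

We claim that $\sum_i(1-\eta_i(x))\le3N$ for each $x$. Given $i\in A_m$, the event $G_i$ can fail in three ways.

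- The coordinate is one of the $N$ revealed at the start. These contribute $N$ in total.
- The set $A_m$ has another element. This contributes at most $d^2q_m\le1$ in total.
- The coordinate is queried at some stage $l$. This event depends only on $(x,A_l)$ and implies $i\in A_l$. Its conditional probability is therefore $P(i\text{ is queried at stage }l\mid x)/q_l$. By the budget, the sum over $i$ is at most $N/m$ for each stage.

This proves the claim. So $\eta_i(x)\ge1/2$ for all but at most $6N$ coordinates.

The $\eta_i$ do not depend on $b$. Integrate (5) over $|b|\le2\omega$. The integral of $(2|D_is|-|s-b|)_+$ is at least $\delta_i^2$. Writing $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$ for the ordered entries, we get
$$E\sum_{j>6N}\delta_{(j)}^2\lesssim\kappa\omega/\sqrt N .$$
Admissibility gives $\sum_i\delta_i^2\le\omega$, which handles $j\le6$. Multiplying by $\sqrt N$ and summing over powers of two yields $E\sum_j\sqrt j\,\delta_{(j)}^2\lesssim\kappa\omega$. Hölder's inequality completes the proof:
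$$\|\delta\|_{4/3}^2\le\Big(\sum_{j\le d}\frac1j\Big)^{1/2}\sum_j\sqrt j\,\delta_{(j)}^2 .\qquad ∎$$

We use Lemma 4 through the following measure of pairwise interaction within a set $I$ of coordinates:
$$\Omega^\omega_I(x)=\Big(\sum_{i,j\in I,\ i\ne j}(\delta_i\delta_j)^{4/3}\Big)^{3/4}.$$
It increases with $I$. A given pair lies in $A$ with probability $q^2$. Under the assumptions of Lemma 4, Jensen's inequality therefore gives
$$E\,\Omega_A^\omega\le q^{3/2}E\|\delta\|_{4/3}^2\lesssim\kappa\,\omega\,q^{3/2}. \tag{6}$$

## 5 Shrinkage

Put $H=20\sqrt{\log2d}$ and $\Lambda=50C_0H^3$, where $C_0$ is a sufficiently large absolute constant. For an affine function $a=c+\sum_iw_ix_i$, write
$$\mu=\max_i|w_i|,\qquad\sigma=\|w\|_2,\qquad\tau=\sqrt{\sigma^2-\mu^2}.$$
The next lemma shows that if $s$ is close to $a$ in $L_2$, then the coefficients of $a$ force pointwise interactions in $s$.

**Lemma 5.** *Let $Q$ have free set $I$, and let $a$ be affine on $Q$ with $\tau>0$. Suppose $|c|\le H\sigma$, $\|s-a\|_Q\le\tau/\Lambda$, and $4H\sigma\le\omega\le8H\sigma$. Then*
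$$\sigma\tau/\mu\lesssim E_Q\,\Omega_I^\omega/\omega .$$

*Proof.* All expectations are on $Q$, and $\Omega=\Omega_I^\omega$. Say $|w_1|=\mu$. Let $z=\sum_{i\ne1}w_ix_i$, so that $Ez^2=\tau^2$ and $Ez^4\le3\tau^4$. The hypotheses give
$$|a|-\omega/2\le|z|-(H-1)\sigma. \tag{7}$$

Let $\psi(y)=\operatorname{sign}(y)\min\{|y|,(\omega-|y|)_+\}$. This function is Lipschitz $1$, vanishes outside $[-\omega,\omega]$, and satisfies $|\psi(y)-y|\le2(|y|-\omega/2)_+$. By (7),
$$|\psi(a)-a|\le \frac{z^2}{2(H-1)\sigma}.$$
It follows that $\|\psi(s)-a\|_Q\le\tau/2$, and hence $E[z\psi(s)]\ge\tau^2/2$.

The derivative $D_i\psi(s)$ vanishes unless $|s|\le\omega$ at one end of the edge. So $E|D_i\psi(s)|\le2E\delta_i$, and
$$E\sum_{i\ne1}|w_i|\delta_i\ge\tau^2/4 .$$
Let $Z$ be the $\ell_{4/3}$ norm of $(\delta_i)_{i\in I\setminus\{1\}}$. Since $\sum_{i\neq1}w_i^4\le\min\{\mu,\tau\}^2\tau^2$, Hölder's inequality gives
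$$EZ\ge\frac\tau4\max\{1,\sqrt{\tau/\mu}\}. \tag{8}$$
We always have $\Omega\ge\delta_1Z$. Since each $\delta_i\le\omega$, we also have $\Omega\ge Z^2/2$ whenever $Z\ge2\omega$.

Suppose first that $\sigma/\mu\ge C_0H^2$. Then $\tau\ge\sigma/\sqrt2$, and (8) gives $(EZ)^2\ge\sigma^3/(46\mu)\ge16\omega^2$. Hence
$$E\Omega\ge\tfrac12\big(E[Z\,1\{Z\ge2\omega\}]\big)^2\ge\tfrac18(EZ)^2\ge\frac{\sigma^3}{368\mu}.$$
The result follows from $\omega\le8H\sigma$.

Suppose instead that $\sigma/\mu<C_0H^2$. Let $G$ be the event that $|s|\le\omega$ and $|D_1s|\ge\mu/2$. On $G$ we have $\delta_1\ge\mu/2$. If $G$ fails, then by (7) either $|z|>(H-1)\sigma$, or $|s-a|>\omega/2$, or $|D_1(s-a)|>\mu/2$. By Markov's inequality and the choice of $H$ and $\Lambda$,
$$2\omega P(G^c)\le16H\sigma\Big(\frac{3\tau^4}{(H-1)^4\sigma^4}+\frac{8\tau^2}{\Lambda^2\mu^2}\Big)\le\frac\tau8 .$$
Split $EZ$ over $G$, the event $\{Z\ge2\omega\}$, and the remainder. With (8) this gives
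$$\frac\tau4\le\frac{2E\Omega}\mu+\frac{E\Omega}\omega+\frac\tau8 .$$
So $\tau\le24E\Omega/\mu$. In this case $\sigma/\mu\lesssim1$ and $\omega/\mu\lesssim1$, which finishes the proof. ∎

**Lemma 6 (Activation).** *If $s$ is admissible and $K(s)\le\kappa$, where $\kappa\ge1$, then $K(\phi(s))\lesssim\kappa$.*

*Proof.* Fix $q$ and $t$, and put $\gamma=\kappa q^{3/2}$. Run an optimal scheme for $s$. It ends on a subcube $Q_0$ with affine projection $a$, and $E(s-a)^2\le\gamma t$. Since $|\phi(s)-\phi(a)|\le|s-a|$, it remains to approximate $\phi(a)$.

Define $Q_{j+1}$ from $Q_j$ by revealing each free coordinate whose coefficient in $a$ exceeds half the largest free coefficient in magnitude. Let $r_j$ be the number revealed. Let $c_j,\mu_j,\sigma_j,\tau_j$ refer to $a$ restricted to $Q_j$, and put $\nu_j=\nu_{Q_j}(\phi(a))$. Then $\mu_0\le1$, and while $\mu_j>0$,
$$\mu_{j+1}\le\mu_j/2,\qquad r_j\le4\sigma_j^2/\mu_j^2,\qquad\nu_j\le\tau_j .$$
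For the last inequality, drop all but the largest coefficient inside $\phi$. The result is a function of one bit, and so is affine.

Follow this chain until the first $j$ with $\nu_j^2\le t^2r_j$, and there output the projection of $\phi(a)$. Each earlier step costs $tr_j$, and the final error costs $\nu_j^2/t$. In either case the cost at index $j$ is at most
$$e_j=\min\{\sqrt{r_j}\,\nu_j,\ \nu_j^2/t\}.$$
Summing over the whole chain, we get
$$\Gamma_{q,t}(\phi(s))\le2\gamma+2E\sum_je_j .$$

Every $e_j$ vanishes if $|A|\le1$. Since $e_j\le d\mu_j$, the terms with $\mu_j\le d^{-3}$ add up to at most $2d^{-2}$. The other terms have $j<3\log_2d$. If $|c_j|>H\sigma_j$, then Cauchy–Schwarz and Hoeffding's inequality give
$$\nu_j^2\le E_{Q_j}\big[(a-c_j)^2\,1\{|a-c_j|>H\sigma_j\}\big]\le3e^{-H^2/4},$$
so $e_j\le d^{-2}$. By (2), the terms considered so far contribute $\lesssim q^{3/2}$ in expectation.

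Consider any remaining term with $\tau_j>0$. If $\|s-a\|_{Q_j}>\tau_j/\Lambda$, then $e_j\le\Lambda^2\|s-a\|_{Q_j}^2/t$. Otherwise use $e_j\le2\sigma_j\tau_j/\mu_j$ and apply Lemma 5, with $\omega$ a power of two in $[4H\sigma_j,8H\sigma_j]$. In both cases
$$e_j\lesssim\frac{\|s-a\|_{Q_j}^2}t+\sum_\omega\frac{E_{Q_j}\Omega_A^\omega}\omega,$$
where $\omega$ runs over the $O(\log d)$ powers of two in $[4Hd^{-3},8H]$. The first term has expectation at most $\gamma$. By (6), the second has expectation $\lesssim\gamma$. ∎

Starting from $K=0$ on $\mathcal G_1$, apply Lemmas 6 and 1 alternately along the representation (1). Together with (6), this proves our main estimate.

**Theorem 2.** *Every $f\in V\mathcal G_L$, and in particular every $f\in\mathcal F_{L,V}$, satisfies*
$$K(f)\le V(\log2d)^{CL}.$$
*With $\delta$ and $\Omega$ formed from $f$, for all $\omega>0$ and $0<q\le1$,*
$$E\|\delta\|_{4/3}^2\le V\omega(\log2d)^{CL},\qquad E\,\Omega^\omega_A\le V\omega q^{3/2}(\log2d)^{CL}. \tag{9}$$

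When few coordinates remain free, the variation itself shrinks. Let $Q$ be the subcube through $x$ with free set $A$. Let $W_l(f)$ be the infimum of the $v$ for which $f=a+R$ on $Q$, with $a$ affine and $R\in v\mathcal G_l$. This is a seminorm.

**Theorem 3 (Shrinkage of the variation).** *For $f\in V\mathcal G_L$ and $k\ge2$,*
$$E\big[W_{2L}(f)\,1\{|A|\le k\}\big]\le Vq^{3/2}(k\log2d)^{CL}.$$

*Proof.* Take $V=1$ and $|A|\le k$. Let $s$ be admissible, and suppose $s=c+\sum_iw_ix_i+R$ on $Q$ with $R\in v\mathcal G_l$. We may assume $|R|\le v$ and $|w_1|\ge|w_2|\ge\cdots$. If $|A|\le1$, or if $s$ does not change sign on $Q$, then $W_l(\phi(s))\le v$.

Otherwise write $s=c+w_1x_1+R'$. Here $R'\in v'\mathcal G_l$ and $|R'|\le v'$, where $v'=v+k|w_2|$. The functions $h_\pm=\phi(c\pm w_1+R')-\phi(c\pm w_1)$ are bounded by $v'$, and
$$\phi(s)=\phi(c+w_1x_1)+\phi(h_++v'x_1)+\phi(h_--v'x_1)-v'.$$
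The first term is affine. Thus $W_{l+2}(\phi(s))\le4v+4k|w_2|$.

If $|w_2|>2v$, then $|D_is|\ge|w_i|/2$ on $Q$ for $i=1,2$. Since $s$ changes sign, also $|s|\le3k|w_1|$ on $Q$. For a power of two $\omega\in[3k|w_1|,6k|w_1|]$, it follows that
$$|w_2|\le24k\,\Omega_A^\omega(x)/\omega. \tag{10}$$
In all cases, therefore,
$$W_{l+2}(\phi(s))\le12k\,W_l(s)+4kd^{-2}1\{|A|\ge2\}+96k^2\sum_\omega\Omega_A^\omega(x)/\omega,$$
where $\omega$ runs over the powers of two in $[d^{-2},12k]$. Take expectations using (2) and (9), and induct on the layers using (1). ∎

## 6 Lower Bounds and Statistical Risk

**Theorem 4 (Parity).** *If $|S|=k\ge2$ and $f\in V\mathcal G_L$, then*
$$|E[f\chi_S]|\le Vk^{-3/2}(\log2k)^{CL}.$$
*Hence, for $L\ge2$, the least variation of an $L$-layer network equal to $\chi_S$ lies between $k^{3/2}(\log2k)^{-CL}$ and $10k^{3/2}$.*

*Proof.* By conditioning on the inputs outside $S$ and rescaling, we may assume $d=k$ and $V=1$. Apply Theorem 2 and Lemma 2 with $q=2/k$ and $r=1/2$. No queries are made, so the subcube $Q$ with free set $A$ satisfies
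$$E\nu_Q(f)\le k^{-3/2}(\log2k)^{CL}.$$
When $|A|\ge2$, the parity is orthogonal to the affine functions on $Q$. For such $A$ we thus have $|E[f\chi_S]|\le E[\nu_Q(f)\mid A]$. Finally $P(|A|\ge2)\ge1/2$, since a binomial with mean $2$ has median $2$. The upper bound is Theorem 1. ∎

For a function $g$ with values $\pm1$, let $\operatorname{sens}(g,x)$ be the number of coordinates whose change at $x$ changes $g$.

**Corollary 1 (Sensitivity).** *If $f\in V\mathcal G_L$ and $g(x)f(x)\ge1$ for all $x$, then*
$$E\big[\operatorname{sens}(g,x)^{3/2}\big]\le V(\log2d)^{CL}.$$

*Proof.* Clipping $f$ shows that $g\in2V\mathcal G_{L+1}$. Apply (9) to $g$ with $\omega=1$, for which $\|\delta\|_{4/3}^2=\operatorname{sens}(g,x)^{3/2}$. ∎

Andreev's function has $d=(m+1)2^m$ inputs. The first $2^m$ form the table of a function $\xi:\{-1,1\}^m\to\{-1,1\}$. The others form $m$ blocks of size $2^m$. The output is $\xi$ evaluated at the parities of the blocks.

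**Corollary 2.** *If Andreev's function belongs to $V\mathcal G_L$, then $V\ge d^2(\log2d)^{-CL}$.*

*Proof.* We follow the argument of [1]. Fix any table $\xi$, and restrict the block variables with $q=2m2^{-m}$. With probability at least $1/2$, the set $A$ meets every block and has size at most $k=8m^2$. By Theorem 3, some such restriction has $W_{2L}<v$, where
$$v=V2^{-3m/2}(\log2d)^{CL}.$$
Fix all but one variable in each block, and negate inputs as needed. This gives $\xi=a+R$, with $a$ affine, $R\in v\mathcal G_{2L}$, and $|R|\le v$. Since $|a|\le1+v$, we have $\xi\in(1+2v)\mathcal G_{2L}$.

Next we account for offsets. We claim that any $s\in\mathcal G_l$ with $|s|\le2$ lies in $\mathcal F_{l,4l+1}$. This is clear for $l=1$. In (1), replace each everywhere negative $s_u$ by zero. Subtract its minimum from each everywhere positive $s_u$, adjusting $b$. Then all $|s_u|\le2$ and $|b|\le4$, and the claim follows by induction.

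So every table belongs to $\mathcal F_{2L,V'}$, where $V'=(8L+1)(1+2v)$. On the $2^m$ points of the cube, this class therefore has Rademacher complexity at least $2^m$. With $m+1$ inputs, counting the constant, Corollary 2 of [5] bounds that complexity by
$$V'\sqrt{2\cdot2^m\big(2L\log2+\log(2m+2)\big)}.$$
Thus $2^{m/2}\le(\log2d)^{CL}(1+V2^{-3m/2})$. Since $V\ge1$, the result follows after increasing $C$. ∎

A *majority formula* is a tree whose leaves are bits $(1+x_i)/2$. Its gates are $1\{\sum_j\pm y_j\ge\theta\}$, with integer $\theta$ and any fan-in.

**Corollary 3.** *Consider a majority formula of depth $D$ with $M$ leaves. If it agrees with the parity of $d$ bits on at least $3/4$ of the inputs, then $M\ge d^{3/2}(\log2d)^{-CD}$. If it computes Andreev's function, then $M\ge d^{5/2}(\log2d)^{-CD}$.*

*Proof.* For integer $z$ we have $1\{z\ge0\}=\phi(z+1)-\phi(z)$. So the formula, with output coded as $\pm1$, lies in $2^DM\mathcal G_{D+1}$. Theorem 4 gives the first claim.

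For the second, assume $M\le d^3$. Fix a table and restrict as in Corollary 2. Call a gate *active* if its restriction depends on at least two variables.

Suppose an active gate has no active child. Its argument $\sum_j\pm y_j-\theta+\frac12$ is then affine on $Q$, changes sign, and has $|w_2|\ge1/2$. So when $|A|\le k$, inequality (10) holds for one of $O(\log d)$ values of $\omega$. By (9), this happens with probability at most $M'q^{3/2}(\log2d)^{CD}$, where $M'$ counts the leaves below the gate.

The counts $M'$ sum to at most $DM$. Every active gate is a gate of this kind or an ancestor of one. Hence some restriction that meets every block has at most $J=Mq^{3/2}(\log2d)^{CD}$ active gates.

Fix all but one variable in each block. The table is now determined by the signed tree of these gates, together with one affine form in $m$ variables for each gate. This description takes $O((1+J)\log^2d)$ bits. Some table needs at least $2^m$ bits, which gives the claim. ∎

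**Remark 2.** The first bound in Corollary 3 is sharp up to the logarithmic factor. An alternating sum of the $O(\sqrt d)$ central thresholds of $\sum_ix_i$ gives a depth-two formula with $O(d^{3/2})$ leaves that is correct on $3/4$ of the inputs.

### 6.1 Penalized estimation

Return to the regression problem of the introduction, with standard normal noise. Theorem 2 of [5] concerns least squares over the networks in $\mathcal F_{L,V}$ bounded by $B$, with output clipping allowed. If the target belongs to this class, the risk is at most
$$2V(1+4B)\sqrt{2(L\log2+\log2d)/n},$$
where $d$ counts the constant input. By Theorem 1, a sample size of order $k^3(L+\log d)$ therefore suffices to estimate $\chi_S$ to a fixed accuracy.

For unknown $V$, the penalty proposed in [5] is $\lambda_nV(f)$, where $V(f)$ is the variation of the network and $\lambda_n\asymp\sqrt{(L+\log d)/n}$. The next result shows that this estimator needs essentially the same sample size.

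**Corollary 4.** *Let $\hat f$ minimize $\frac1n\sum_i(Y_i-f(X_i))^2+\lambda_nV(f)$ over any set of $L$-layer networks that contains zero. Then*
$$E\|\hat f-\chi_S\|^2\ge1-\frac{4(\log2k)^{CL}}{\lambda_nk^{3/2}}.$$

*Proof.* Comparison with the zero network gives $\lambda_nEV(\hat f)\le EY_1^2=2$. Also $\|f-\chi_S\|^2\ge1-2E[f\chi_S]$ for every $f$. Apply Theorem 4. ∎

Thus, for $L=o(\log k/\log\log k)$, the risk stays above $1/2$ until $n$ reaches $k^{3-o(1)}(L+\log d)$. Direct selection among the $\binom dk$ parities needs only order $k\log d$ observations. The cubic dependence on $k$ is a cost of this penalty, and neither width nor depth in this range removes it.
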